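\documentclass{article}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\qed}{\hfill $\blacksquare$}
\newcommand{\pf}{\smallskip\noindent{\bf Proof.} }
\newcommand{\step}[1]{\smallskip\noindent{\em #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\JD}{\mathrm{JD}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\title{\bf A Characterization of the Sketchable $f$-Divergences\\ via the Canonical Discriminator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $f$-divergences that can be estimated from short sketches are characterized, which answers a 2006 question of Guha and Indyk for this class. The main tool is a map $\Phi$, built from the canonical discriminator $p/(p+q)$ of generative adversarial networks (GANs), such that every $f$-divergence is exactly the integral of a convex loss of $\Phi_p-\Phi_q$. Only the loss depends on $f$. It is shown that a finite sketch exists only for divergences within constant factors of a Jensen-$f$-divergence that satisfies a doubling condition. For each of these, and for every fixed approximation factor above one, the optimal sketch size on $n$ points is determined up to a factor $O(\log^3 n)$. The lower bound also holds for interactive protocols. It is further proved that three properties are equivalent: having a constant-size constant-factor sketch, being comparable to a squared Hilbert distance, and being comparable to a squared metric on Bernoulli distributions. Finally, all bounded divergences with $f''(1)>0$, symmetric or not, are shown to have $(1+\varepsilon)$-approximate sketches of size independent of $n$.
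\end{abstract}

\section{Introduction}
Sketches, which came to prominence with the work of Alon, Matias and Szegedy \cite{ams}, are used in data streams \cite{indyk} and in similarity search \cite{kor}. Two parties hold large objects $p$ and $q$. Using shared randomness, each compresses its object to a short string, and the distance between $p$ and $q$ must be estimated within a multiplicative factor from the two strings. For the $\ell_k$ distance on $\R^n$, comparison with a given threshold takes $O(1)$ bits when $k\le2$, and $n^{1-2/k}$ bits up to logarithms when $k>2$ \cite{indyk,bjks,andoni}.

In 2006, Guha and Indyk asked for a characterization of the distances, and more generally the dissimilarity measures, that can be sketched \cite{open}. Andoni, Krauthgamer and Razenshteyn \cite{akr} answered the question for norms, in the threshold model that we adopt: a norm has constant-size constant-factor sketches exactly when it embeds with constant distortion into $\ell_{1-\varepsilon}$. Khot and Naor \cite{kn} showed that this equivalence fails for general metrics. Streaming classifications are known for sums $\sum_i g(p_i-q_i)$ \cite{bo,bcwy} and for symmetric norms \cite{bbcky}. All of these classifications concern functions of $p-q$.

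Probability distributions are usually compared by $f$-divergences, which are rarely functions of $p-q$. Guha, Indyk and McGregor \cite{gim} used this fact to prove linear space lower bounds when the coordinates arrive as increments. When each party knows its own distribution, Abdullah \textit{et al.}\ \cite{akmvv} obtained $(1+\varepsilon)$-approximate sketches for the Hellinger, Jensen-Shannon and symmetric $\chi^2$ divergences. Their method rests on isometric embeddings into Hilbert space \cite{ft,hb}, which no asymmetric divergence can have. Chen \textit{et al.}\ \cite{cefm} obtained constant-factor hashing schemes by comparison with the Hellinger distance. To our knowledge, no classification of $f$-divergences in this model was known.

In a different context, Veiner, Alajaji and Gharesifard \cite{vag} studied dual-objective GANs. They fix the canonical discriminator $D^*=p/(p+q)$ and show that each admissible symmetric loss, evaluated at $D^*$, yields a Jensen-$f$-divergence. Representations of divergences through posteriors are older \cite{lv,rw}. The idea that we take from \cite{vag} is the division of labour: one discriminator is computed without reference to the divergence, and a loss applied afterwards selects the divergence.

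Our aim is to use this division to settle the question of Guha and Indyk for $f$-divergences. The logit of $D^*$ is $\log p-\log q$, a difference of two terms that the parties can compute separately. The obstacle is that the loss is averaged with the weights $(p+q)/2$, which neither party knows. We remove these weights exactly, by raising both distributions to a common floor $u$ and integrating over $u$ (Theorem~\ref{thm:rep}). This leads to the sketch size of every $f$-divergence up to logarithmic factors (Theorem~\ref{thm:main}), to a counterpart of the theorem of \cite{akr} (Theorem~\ref{thm:const}), and to one dimension-free encoding that serves all smooth bounded divergences (Theorem~\ref{thm:smooth}).

Several other ingredients are borrowed. Sampling under the graph of a distribution is the device of consistent weighted sampling \cite{mmt}. Random scaling that turns a sum into a maximum, followed by hashing, is due to Andoni \cite{andoni}; a version for Orlicz norms appears in \cite{annrw}. Pettie and Wang \cite{pw} connect sketches with infinitely divisible laws. The lower bounds in Theorem~\ref{thm:main} are reductions from \cite{bjks,viola}.

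Section~\ref{sec:prelim} fixes the definitions and the model. Section~\ref{sec:main} proves the theorems and applies them to the divergences that arise from GANs. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
Let $\Delta_n$ be the set of probability vectors on $[n]=\{1,\dots,n\}$, $n\ge2$, and let $\Ber(x)=(x,1-x)$. We write $\wedge$ and $\vee$ for minimum and maximum, and $\asymp$ for equality up to constant factors. Constants $c,C>0$ may change from line to line. They never depend on $n$, on the distributions, or on the threshold $r$ below.

Let $f:(0,\infty)\to\R$ be convex and not affine, with $f(1)=0$. Adding a multiple of $t-1$ to $f$ does not change the divergence, so we assume $f'_-(1)=-f'_+(1)$. Then $f\ge0$. Put $f^\star(t)=tf(1/t)$, and define $f(0),f^\star(0)\in[0,\infty]$ as limits.

\begin{definition}\textsc{\cite{lv}}
Let $d(x,y)=yf(x/y)$, with $d(0,y)=yf(0)$, $d(x,0)=xf^\star(0)$ and $d(0,0)=0$. The \textbf{$f$-divergence} between $p,q\in\Delta_n$ is $D_f(p\|q)=\sum_i d(p_i,q_i)$.
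\end{definition}

We call $\phi(\theta)=d(1+\theta,1-\theta)$, $\theta\in[-1,1]$, the {\em profile} of $f$. It is convex, nonnegative, finite on $(-1,1)$ and zero at $0$. With $D^*_i=p_i/(p_i+q_i)$, homogeneity of $d$ gives
\begin{equation}\label{eq:profile}
D_f(p\|q)=\sum_i m_i\,\phi(\theta_i),\qquad m_i=\frac{p_i+q_i}{2},\quad \theta_i=2D_i^*-1 .
\end{equation}

\begin{definition}
The function $f$ is \textbf{tame} if there is $A\ge1$ such that
\begin{equation}\label{eq:tame}
\phi(b)\le A\,\phi(a)\qquad\text{for all }a,b\in[-1,1]\text{ with }|b|\le2|a|.
\end{equation}
The \textbf{index} of a tame $f$ is
\begin{equation}
\kappa_f(n)=\sup_{0<a\le b\le1}\ \frac{a^2}{b^2}\,\min\Big\{n,\frac{\phi(b)}{\phi(a)}\Big\}\in[1,n].
\end{equation}
\end{definition}
Iterating \eqref{eq:tame} gives $\phi(b)\le A^j\phi(a)$ when $|b|\le2^j|a|$ and $j\ge1$. In particular, a tame profile is bounded and is positive away from $0$.

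\begin{remark}[Tame divergences and Jensen-$f$-divergences]
For a continuous convex $g:[0,2]\to\R$ with $g(1)=0$, the Jensen-$g$-divergence of \cite{vag} is $\JD_g(p\|q)=\frac12D_g(p\|m)+\frac12D_g(q\|m)$. Its profile is $\frac12g(1+\theta)+\frac12g(1-\theta)$. If $f$ is tame, then $\phi(-\theta)\asymp\phi(\theta)$, so $D_f\asymp\JD_g$ for $g(u)=\phi(u-1)$.
\end{remark}

\begin{lemma}\label{lem:limit}
Suppose that $\phi(\pm1)<\infty$. Then either $\phi(\theta)\asymp|\theta|$, or
\begin{equation}\label{eq:limit}
\lim_{w\downarrow0}w^{-1}D_f\big(\Ber(wx)\|\Ber(wy)\big)=d(x,y)\qquad\text{for all }x,y>0 .
\end{equation}
\end{lemma}
\pf If $f'_+(1)>0$, convexity gives $2f'_+(1)|\theta|\le\phi(\theta)\le(\phi(1)\vee\phi(-1))|\theta|$. Otherwise $f(t)=o(|t-1|)$ at $1$, so $d(1-wx,1-wy)=o(w)$. \qed

\begin{definition}
Fix $K>1$. For $r>0$, call $(p,q)$ \textbf{near} if $D_f(p\|q)\le r$ and \textbf{far} if $D_f(p\|q)\ge Kr$. The \textbf{sketch size} $S_f(n,K)$ is the least $S$ with the following property. For every $r$, there are a random map $\mathrm{sk}:\Delta_n\to\{0,1\}^S$ and a decoder which, given $\mathrm{sk}(p)$, $\mathrm{sk}(q)$ and the randomness, classifies each near or far pair correctly with probability at least $2/3$.

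The quantity $R_f(n,K)$ is defined in the same way, counting the bits exchanged in a public-coin interactive protocol between the holders of $p$ and $q$ whose last bit is the answer.
\end{definition}
All maps are assumed measurable. Both quantities are nondecreasing in $n$, and $1\le R_f\le S_f+1$. Table~\ref{tab} lists some examples, with the sizes proved in Section~\ref{sec:main}.

\begin{table}[h]
\caption{Examples of sketch sizes, for any fixed $K>1$.}\label{tab}
\centering\small
\begin{tabular}{lcc}
\toprule
Divergence & Profile & $S_f(n,K)$\\ \midrule
Jensen-Shannon, Arimoto & $\asymp\theta^2$ & $O(1)$\\
Jensen-$f$ of $(1,\alpha)$-GAN and shifted L$k$GAN & $\asymp\theta^2$ & $O(1)$\\
Hellinger of order $\alpha\in(0,1)$ & $\asymp\theta^2$ & $O(1)$\\
L$k$GAN, $1\le k\le2$ & $2|\theta|^k$ & $O(1)$\\
L$k$GAN, $k>2$ & $2|\theta|^k$ & $n^{1-2/k}$ up to $O(\log^2n)$\\
Kullback-Leibler, Pearson $\chi^2$ & unbounded & $\infty$\\
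$\sum_i(p_i-\gamma q_i)_+$, $\gamma>1$ & zero near $0$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

We use two known lower bounds for public-coin interactive protocols with error $1/3$.

\begin{proposition}\label{prop:known}
{\rm(a)} \textsc{\cite{viola}} The number of bits needed to decide whether $i>j$, when the parties hold $i,j\in[N]$, tends to infinity with $N$.

{\rm(b)} \textsc{\cite{bjks}} Let the parties hold $x,y\in\{0,\dots,B\}^N$, with $B\ge2$. Distinguishing $\|x-y\|_\infty\le1$ from $\|x-y\|_\infty=B$ takes at least $cN/B^2$ bits, for an absolute constant $c>0$.
\end{proposition}

The following standard rounding step makes our sketches independent of the precision of the inputs.

\begin{lemma}\label{lem:round}
Let $B\ge1$ and $\eta,\delta\in(0,1)$. There is a random encoding of $\mathbb C$ by $O(\log\frac{2B}{\eta\delta})$ bits with the following property. For any $X,X'\in\mathbb C$ and $Z=X-X'$, the two codes determine $\hat Z\in\mathbb C\cup\{\infty\}$ such that, with probability at least $1-\delta$, either $|\hat Z-Z|\le\eta$, or else $\hat Z=\infty$ and $|Z|>B$.
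\end{lemma}
\pf Take a uniformly shifted square grid of side $4B/\delta$. Encode a point by a random $\lceil\log_2(2/\delta)\rceil$-bit hash of its cell, together with its position in the cell to within $\eta/2$. Output $\infty$ if the hashes differ, and the difference of the positions otherwise. Points at distance at most $B$ fall in different cells with probability at most $\delta/2$. Different cells have equal hashes with probability at most $\delta/2$. \qed

\section{Main Results}\label{sec:main}
We first separate the part of an $f$-divergence that depends on the distributions from the part that depends on $f$. Give $\Omega=[n]\times(0,1]$ the product of counting measure and Lebesgue measure.

\begin{definition}
For $p\in\Delta_n$ and $(i,u)\in\Omega$, let $\Phi_p(i,u)=\log\frac{p_i\vee u}{u}$. The \textbf{floored logit} of $(p,q)$ is
\[
\Lambda(i,u)=\Phi_p(i,u)-\Phi_q(i,u)=\log\frac{p_i\vee u}{q_i\vee u}.
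\]
The \textbf{loss} of $f$ is the function $G:\R\to\R$ given, for $x\ge0$, by
\[
G(x)=f(e^x)-\int_0^xf(e^t)\,dt,\qquad G(-x)=f^\star(e^x)-\int_0^xf^\star(e^t)\,dt .
\]
\end{definition}
Thus $\Lambda(\cdot,u)$ is the logit of the canonical discriminator between $p\vee u$ and $q\vee u$. For each $i$, the function $\Lambda(i,\cdot)$ has constant sign and nonincreasing modulus. When $p_i\ne q_i$, we write $M_i=p_i\vee q_i$ and $\ell_i=|\log(p_i/q_i)|\in(0,\infty]$. Note that
\begin{equation}\label{eq:theta}
|\theta_i|=\tanh(\ell_i/2)\ge(\ell_i\wedge1)/4,\qquad M_i\le 2m_i .
\end{equation}

\begin{theorem}\label{thm:rep}
For every $f$, the loss $G$ is convex and nonnegative with $G(0)=0$, and
\begin{equation}\label{eq:rep}
D_f(p\|q)=\int_\Omega G(\Phi_p-\Phi_q)\qquad\text{for all }p,q\in\Delta_n .
\end{equation}
\end{theorem}
\pf For $x\ge0$, the right derivative of $G$ is $e^xf'_+(e^x)-f(e^x)$. By convexity of $f$ it is nondecreasing, and it equals $f'_+(1)\ge0$ at $0$. The same argument applies to $G(-x)$ and $f^\star$, which proves the first claim.

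Coordinates with $p_i=q_i$ contribute zero to both sides of \eqref{eq:rep}. For any other $i$ and $y>0$, we have $|\Lambda(i,u)|>y$ if and only if $(p_i\wedge q_i)\vee u<M_ie^{-y}$. Hence
\begin{equation}\label{eq:level}
\big|\{u:|\Lambda(i,u)|>y\}\big|=M_ie^{-y}\,\mathbf 1\{y<\ell_i\}.
\end{equation}
Suppose that $p_i>q_i$. The function $e^{-y}G'(y)$ is the derivative of $e^{-y}f(e^y)=f^\star(e^{-y})$, so
\begin{equation}\label{eq:layer}
\int_0^1G(\Lambda(i,u))\,du=p_i\int_0^{\ell_i}e^{-y}G'(y)\,dy=p_if^\star(e^{-\ell_i})=d(p_i,q_i).
\end{equation}
If $p_i<q_i$, exchange $p$ with $q$ and $f$ with $f^\star$. Summing over $i$ gives \eqref{eq:rep}. \qed

\medskip
For $L\ge1$, let $G_L(x)=G\big((-L)\vee(x\wedge L)\big)$ be the clipped loss.

\begin{lemma}\label{lem:G}
Let $f$ be tame. The following hold, with constants depending on $f$ and $L$.
\begin{itemize}
\item[\rm(a)] $\gamma_LD_f(p\|q)\le\int_\Omega G_L(\Lambda)\le D_f(p\|q)$, where $\gamma_L>0$ and $\gamma_L\to1$ as $L\to\infty$.
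\item[\rm(b)] $G_L(x)\asymp\phi(|x|\wedge1)$ on $\R$.
\item[\rm(c)] There is $\nu\ge1$ such that $|yG'(y)|\le\nu G(y)$ for a.e.\ $|y|\le L$, and $G_L(tx)\le t^\nu G_L(x)$ for all $t\ge1$ and $x\in\R$.
\end{itemize}
\end{lemma}
\pf (a) Clipping replaces $\ell_i$ by $\ell_i\wedge L$ in \eqref{eq:layer}. We can therefore take $\gamma_L=\min\{f^\star(e^{-L})/f^\star(0),\,f(e^{-L})/f(0)\}$.

(b) Let $0<x\le\frac12$. Since $f(e^t)$ is nondecreasing for $t\ge0$, we have $\frac12f(e^x)\le G(x)\le f(e^x)$. By \eqref{eq:tame}, $f(e^x)=\frac{1+e^x}{2}\phi(\tanh\frac x2)\asymp\phi(x)$. Negative $x$ is handled with $f^\star$. For $|x|\ge\frac12$, both sides lie between positive constants.

(c) For $|y|\le L$, convexity gives $|yG'(y)|\le G(2y)$. This is at most $\nu G(y)$ by \eqref{eq:tame} and by (b) applied with $2L$. Integrating $\frac{d}{dt}\log G_L(tx)\le\nu/t$ gives the second claim. \qed

\medskip
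We can now state the classification.

\begin{theorem}\label{thm:main}
Let $K>1$ and $n\ge2$.
\begin{itemize}
\item[\rm(i)] If $f$ is not tame, then $R_f(n,K)=S_f(n,K)=\infty$.
\item[\rm(ii)] If $f$ is tame, then
\[
R_f(n,K)\ge \frac{c}{K}\,\kappa_f(n)\qquad\text{and}\qquad S_f(n,K)\le C\,\kappa_f(n)\log^3n ,
\]
where $c$ depends only on $f$, and $C$ depends only on $f$ and $K$.
\end{itemize}
\end{theorem}

\smallskip\noindent{\bf Proof of (i).} We assume $R_f(2,K)<\infty$ and show that $f$ is tame. By Proposition~\ref{prop:known}(a), we can fix $N\ge2$ such that comparing two elements of $[N]$ takes more than $R_f(2,K)$ bits.

Suppose first that $\phi(1)=\infty$, that is, $f^\star(0)=\infty$. Let $x_i=\frac12(2K)^{i-N}$ for $i\in[N]$. Take $\rho$ larger than $d(x_N,x_1)$ and than the maximum of $d$ on $[\frac12,1]^2$. For $x\ge y$, the ratio $d(x,y)/x=f^\star(y/x)$ is nondecreasing in $x$, and it tends to infinity as $y\downarrow0$. So there are $y_j\in(0,x_1)$ with $d(x_j,y_j)=\rho$. Then $D_f(\Ber(x_i)\|\Ber(y_j))$ is at most $2\rho$ for $i\le j$ and at least $2K\rho$ for $i>j$. This contradicts the choice of $N$. Hence $\phi(1)<\infty$, and exchanging the parties gives $\phi(-1)<\infty$.

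If $\phi(\theta)\asymp|\theta|$, then $f$ is tame. By Lemma~\ref{lem:limit}, we may thus assume \eqref{eq:limit}. Put $\psi(\ell)=\phi(\tanh\frac\ell2)$. We claim that, for $\ell\in\R$ and $|h|\le1/N$,
\begin{equation}\label{eq:gt}
\min_{t=1,\dots,N-1}\psi(\ell+th)\le3K\max_{t=0,\dots,N-1}\psi(\ell-th).
\end{equation}
Let $x_i=e^{\ell+ih}$ and $y_j=e^{jh}$. Then $d(x_i,y_j)=\frac{x_i+y_j}{2}\psi(\ell+(i-j)h)$, and the sums $x_i+y_j$ differ by a factor of at most $e$. If \eqref{eq:gt} failed, we would have $\min_{i>j}d(x_i,y_j)>K\max_{i\le j}d(x_i,y_j)$. By \eqref{eq:limit}, the same would hold for $D_f(\Ber(wx_i)\|\Ber(wy_j))$ with $w$ small, again contradicting the choice of $N$.

The function $\psi$ is monotone on each half-line. For $\ell\neq0$ and $h=\mathrm{sgn}(\ell)(|\ell|\wedge1)/N$, inequality \eqref{eq:gt} therefore reads $\psi(\ell+h)\le3K\psi(\ell)$. Iterating this $N$ times, and separately taking $\ell=0$ in \eqref{eq:gt}, we obtain
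\[
\psi\big(\ell+\mathrm{sgn}(\ell)(|\ell|\wedge1)\big)\le(3K)^N\psi(\ell),\qquad \psi(h)\le3K\psi(-Nh)\quad(|h|\le1/N).
\]
If $\psi$ vanished at some $\ell\ne0$, the first inequality would make it vanish on that half-line. The two inequalities together would then make it vanish everywhere, and $f$ would be affine. So $\psi>0$ away from $0$. The two inequalities also give $\psi(2\ell)\le C\psi(\ell)$ and $\psi(-\ell)\le C\psi(\ell)$ for small $|\ell|$. This proves \eqref{eq:tame} for $|a|$ below some $a_0>0$. For $|a|\ge a_0$, it holds because $\phi$ is bounded and $\phi(a)$ is bounded away from zero. \qed

\medskip\noindent{\bf Proof of the lower bound in (ii).} Since $R_f\ge1$, we may assume $\kappa_f(n)>4KA^5$. Choose $a\le b$ attaining more than half of the supremum that defines $\kappa_f(n)$, and set
\[
N=\Big\lfloor\frac{\min\{n,\phi(b)/\phi(a)\}}{2KA^5}\Big\rfloor,\qquad B=\Big\lfloor\frac ba\Big\rfloor,\qquad h=\frac a2 .
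\]
Then $1\le N\le n/2$ and $b/4\le hB\le1/2$. Also $B\ge2$, because $\phi(b)>A\phi(a)$. Map $x\in\{0,\dots,B\}^N$ to the distribution with
\[
p_{2i-1}=\frac{1+hx_i}{2N},\qquad p_{2i}=\frac{1-hx_i}{2N},\qquad i\in[N],
\]
and map $y$ to $q$ in the same way. Both $|\theta_{2i-1}|$ and $|\theta_{2i}|$ lie between $h|x_i-y_i|/3$ and $h|x_i-y_i|$.

If $\|x-y\|_\infty\le1$, then \eqref{eq:profile} and \eqref{eq:tame} give $D_f(p\|q)\le A\phi(a)$. If $|x_i-y_i|=B$ for some $i$, then $|\theta_{2i-1}|\ge b/12$ and $m_{2i-1}\ge1/(2N)$, so
\[
D_f(p\|q)\ge\frac{\phi(b)}{2NA^4}\ge KA\phi(a).
\]
Proposition~\ref{prop:known}(b) now gives $R_f(n,K)\ge cN/B^2\ge c\,\kappa_f(n)/(8KA^5)$. \qed

\medskip\noindent{\bf Proof of the upper bound in (ii).} Define
\[
I_f(n)=\sup_{0<a\le1}\int_a^\infty\frac{a^2}{y^2}\min\Big\{n,\frac{\phi(y\wedge1)}{\phi(a)}\Big\}\frac{dy}{y}\ \ge\ \frac12 .
\]
The factor in front of $dy/y$ is at most $\min\{\kappa_f(n),na^2/y^2\}$. Splitting the integral at $y=a\sqrt n$ gives $I_f(n)\le\frac12\kappa_f(n)\log n+\frac12$. It therefore suffices to prove
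\begin{equation}\label{eq:refined}
S_f(n,K)\le C\,I_f(n)\log^2\big(4I_f(n)\big).
\end{equation}
We may assume $K\le2$. Put $\varepsilon=(K-1)/20$, and fix $L$ with $\gamma_L\ge1-\varepsilon$.

\step{Step 1: the divergence as a tail mass.} Consider the set
\[
W=\{(i,u,y):(i,u)\in\Omega,\ 0<|y|\le L,\ uG(y)\le2r\}
\]
with the finite measure $d\mu=r^{-1}|G'(y)|\,du\,dy$ on each coordinate $i$. Neither depends on $p$ or $q$. Let $J(i,u,y)=\Lambda(i,u)/y$. For $t>0$, we have $\pm J\ge t$ exactly when $y$ lies between $0$ and $\pm\Lambda/t$. Integrating over $y$,
\begin{equation}\label{eq:tail}
\mu(\pm J\ge t)=\frac1r\int_\Omega\min\Big\{G_L\Big(\pm\frac\Lambda t\Big),\frac{2r}{u}\Big\}.
\end{equation}
For a near pair, Lemma~\ref{lem:G} gives
\begin{equation}\label{eq:near1}
\mu(J\ge t)\le t^{-\nu},\qquad \mu(|J|\ge t)\le Ct^{-\nu}\qquad(0<t\le1).
\end{equation}
For $t\ge1$, we have $G_L(\pm\Lambda/t)\le CG(\Lambda/t)\le CG(\Lambda)/t$ by Lemma~\ref{lem:G}(b) and convexity. So Theorem~\ref{thm:rep} gives, again for a near pair,
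\begin{equation}\label{eq:near2}
\mu(|J|\ge t)\le C/t\qquad(t\ge1).
\end{equation}
For a far pair, we claim that
\begin{equation}\label{eq:far}
\mu(J\ge1)\ge(1-\varepsilon)K .
\end{equation}
If $G_L(\Lambda)\le2r/u$ on all of $\Omega$, this follows from \eqref{eq:tail} and Lemma~\ref{lem:G}(a). Otherwise $G_L(\Lambda(i,u_0))>2r/u_0$ for some $(i,u_0)$. For this $i$ and all $u\le u_0$, both terms of the minimum in \eqref{eq:tail} are then at least $2r/u_0$. Hence $\mu(J\ge1)\ge2\ge K$.

\step{Step 2: a second moment bound.} We show that every near pair satisfies
\begin{equation}\label{eq:var}
\int(J^2\wedge1)\,d\mu\le V:=C\,I_f(n),
\end{equation}
where we take $C$ large enough that $V\ge2$. For $i$ with $p_i\ne q_i$, let $a_i=\ell_i\wedge1$ and $w_i=M_i\phi(a_i)/r$. By \eqref{eq:profile}, \eqref{eq:tame} and \eqref{eq:theta}, $\sum_iw_i\le2A^2$.

Since $|\Lambda(i,u)|\le\ell_i$ and $|y|\le L$, we have $J^2\wedge1\le L^2\min\{1,a_i^2/y^2\}$. For fixed $i$ and $y$, the set of $u$ with $(i,u,y)\in W$ and $\Lambda(i,u)\ne0$ has length at most $\min\{M_i,2r/G(y)\}$. By Lemma~\ref{lem:G}(b) and (c), coordinate $i$ therefore contributes at most
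\[
C\int_0^L\min\Big\{w_i\frac{\phi(y\wedge1)}{\phi(a_i)},1\Big\}\min\Big\{1,\frac{a_i^2}{y^2}\Big\}\frac{dy}{y}.
\]
On $y\le a_i$, convexity gives $\phi(y)\le\phi(a_i)y/a_i$, so this part of the integral is at most $w_i$. On $y>a_i$, we use $\min\{wz,1\}\le(w+1/n)\min\{z,n\}$, so this part is at most $(w_i+1/n)I_f(n)$. Summing over $i$ proves \eqref{eq:var}.

\step{Step 3: the sketch.} By \eqref{eq:near1} and \eqref{eq:near2}, we can fix constants $\eta\le1/8$ and $B\ge2$ such that every near pair satisfies
\begin{equation}\label{eq:choice}
\mu(J\ge1-6\eta)+\mu(|J|\ge B-1)\le1+\varepsilon .
\end{equation}
Let $s=C_1V\log V$, where $C_1$ is a sufficiently large constant. In particular, $s\ge4/\varepsilon$.

A {\em bucket} consists of a Poisson process $\Pi$ on $W$ with intensity $\mu/s$, together with an independent uniform cube root of unity $\zeta_\omega$ for each $\omega\in\Pi$. The holder of $p$ computes
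\[
X_p=\sum_{\omega=(i,u,y)\in\Pi}\zeta_\omega\,\frac{\Phi_p(i,u)}{y}
\]
and encodes it by Lemma~\ref{lem:round} with $\delta=\varepsilon/s$, using $O(\log s)$ bits. The decoder obtains an estimate $\hat Z$ of $Z=X_p-X_q=\sum_{\omega\in\Pi}\zeta_\omega J(\omega)$. Cube roots have mean zero, like random signs, but they keep the sign of a dominant term visible. This is needed when $f$ is asymmetric.

Let $\mathcal R=\{t\zeta:t\ge1,\ \zeta^3=1\}$. The bucket raises an {\em alarm} in either of two cases:
\begin{itemize}
\item[(A)] $\hat Z=\infty$ or $\mathrm{dist}(\hat Z,\mathcal R)\le4\eta$;
\item[(B)] $2\eta<|\hat Z|<\infty$, and an independent coin of bias $4/(\varepsilon s)$ shows heads.
\end{itemize}

\step{Step 4: for a near pair, an alarm has probability at most $(1+3\varepsilon)/s$.} Call a point {\em large} if $|J|\ge\xi:=s^{-1/(4\nu)}$. By \eqref{eq:near1}, $\Pi$ contains a large point with probability at most $Cs^{-3/4}$. It contains two or more with probability at most $Cs^{-3/2}$.

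Let $Z'$ be the sum over the points that are not large, and let $Y$ be one of $\pm\mathrm{Re}\,Z'$, $\pm\mathrm{Im}\,Z'$. Recall that $\E\zeta_\omega=0$ and that $e^z\le1+z+z^2$ for $|z|\le1$. The exponential formula for Poisson sums and \eqref{eq:var} then give $\log\E e^{tY}\le t^2V/s$ for $0\le t\le1/\xi$. Take $t=6\eta^{-1}\log s$. For large $C_1$, we have $t\le1/\xi$ and $t^2V/s\le\log s$, so $\Pr(Y>\eta/2)\le s^{-2}$. Hence $\Pr(|Z'|>\eta)\le4s^{-2}$.

Suppose that the rounding succeeds, that $|Z'|\le\eta$, and that there is at most one large point. If there is none, then $|\hat Z|\le2\eta$ and no alarm is raised. If there is one, with value $J$, then (A) forces $|J|\ge B-1$ or $\mathrm{dist}(J,\mathcal R)\le6\eta$. The two non-real rays of $\mathcal R$ are at distance $\sqrt3/2>6\eta$ from the real axis, so the second alternative gives $J\ge1-6\eta$. By \eqref{eq:choice}, the probability of an alarm is at most
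\[
\frac\varepsilon s+\frac4{s^2}+\frac C{s^{3/2}}+\frac{1+\varepsilon}{s}+\frac{4}{\varepsilon s}\cdot\frac{C}{s^{3/4}}\le\frac{1+3\varepsilon}{s}
\]
for large $C_1$.

\step{Step 5: for a far pair, an alarm has probability at least $(1+12\varepsilon)/s$.} If $\Pr(|Z|>3\eta)\ge\varepsilon$, the probability of an alarm is at least $\varepsilon(1-\delta)\cdot4/(\varepsilon s)\ge2/s$, which suffices.

Suppose instead that $\Pr(|Z|>3\eta)<\varepsilon$. By \eqref{eq:far}, we can write $\mu=\mu_0+\mu_1$, where $\mu_1$ is supported on $\{J\ge1\}$ and has mass $\tau=(1-\varepsilon)K$. Accordingly, $\Pi$ is the union of independent processes $\Pi_0$ and $\Pi_1$. Let $Z_0$ be the sum over $\Pi_0$. Considering the event that $\Pi_1$ is empty gives $e^{-\tau/s}\Pr(|Z_0|>3\eta)<\varepsilon$. If $\Pi_1$ has exactly one point, $|Z_0|\le3\eta$, and the rounding succeeds, then (A) occurs. This has probability at least
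\[
\frac\tau s\big(e^{-\tau/s}-\varepsilon\big)(1-\delta)\ge\frac{K(1-4\varepsilon)}{s}\ge\frac{1+12\varepsilon}{s}.
\]

Finally, take $T=\lceil Cs/\varepsilon^2\rceil$ independent buckets, and answer ``far'' if more than $(1+7\varepsilon)T/s$ of them raise an alarm. By Chebyshev's inequality, the error probability is at most $1/3$. The sketch has $O(s\log s)=O(V\log^2V)$ bits, which proves \eqref{eq:refined}. \qed

\begin{remark}[Estimating the value]
If $f$ is tame and all probabilities are multiples of $1/M$, a nonzero divergence lies between $cM^{-C}$ and $C$. Running the test at $O(\log M)$ geometrically spaced thresholds, with $O(\log\log M)$ repetitions each, estimates $D_f(p\|q)$ within any fixed factor above one. There is no conflict with \cite{gim}, because $\Phi_p$ is not linear in $p$.
\end{remark}

We next determine when the dependence on $n$ disappears, and then turn to particular divergences.

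\subsection{Constant-Size Sketches}
Conditions under which a power of an $f$-divergence is a metric were studied in \cite{kov}, and isometric embeddings into Hilbert space in \cite{ft,hb}. For the square root, and up to constant factors, both properties turn out to be equivalent to having constant-size sketches.

\begin{theorem}\label{thm:const}
The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] $\sup_nS_f(n,K)<\infty$ for some $K$.
\item[\rm(b)] There is $C\ge1$ such that $\phi(b)/b^2\le C\phi(a)/a^2$ whenever $0<|a|\le|b|\le1$.
\item[\rm(c)] There are maps $E$ from each $\Delta_n$ to a Hilbert space with $D_f(p\|q)\asymp\|E(p)-E(q)\|^2$, uniformly in $n$.
\item[\rm(d)] There is a metric $\rho$ on $\Delta_2$ with $D_f\asymp\rho^2$ on $\Delta_2$.
\end{itemize}
\end{theorem}
\pf (a)$\Rightarrow$(b). By Theorem~\ref{thm:main}, $f$ is tame and $\kappa_f(n)$ is bounded. Letting $n\to\infty$ gives (b) for positive $a$ and $b$. The other signs follow from \eqref{eq:tame}.

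(b)$\Rightarrow$(c). Condition (b) and the monotonicity of $\phi$ on each side of $0$ imply that $f$ is tame. We use a classical argument for Orlicz functions \cite{bdc}. The function $h(t)=\phi(\sqrt t\wedge1)$ is nondecreasing, and $h(t)\le Ch(\tau)t/\tau$ for $t\ge\tau$. So the concave function $\tilde h(t)=\inf_{\tau>0}h(\tau)(1+Ct/\tau)$ satisfies $h\le\tilde h\le(1+C)h$. It is bounded and nondecreasing, and it tends to $0$ at $0$. Hence $\tilde h(t)=\int(t\wedge\tau)\,d\sigma(\tau)$ for the positive measure $\sigma=-\tilde h''$ on $(0,\infty)$. By Lemma~\ref{lem:G}(b),
\[
Q(x):=\int\tau\big(1-e^{-x^2/\tau}\big)\,d\sigma(\tau)\asymp\tilde h(x^2)\asymp G_1(x).
\]
Gaussian kernels are positive definite, so $Q(x-x')=\|e(x)-e(x')\|^2$ for a bounded continuous map $e$ from $\R$ to a separable Hilbert space $\mathcal H$ \cite{sch}. Let $E(p)=e\circ\Phi_p\in L^2(\Omega;\mathcal H)$. By Lemma~\ref{lem:G}(a),
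\[
\|E(p)-E(q)\|^2=\int_\Omega Q(\Lambda)\asymp D_f(p\|q).
\]

(c)$\Rightarrow$(a). Let $X_p$ be a standard Gaussian projection of $E(p)/\sqrt r$. Then $Z=X_p-X_q$ is a centered Gaussian with variance $\asymp D_f(p\|q)/r$. Choose $B\ge1$ so that $\Pr(|Z|\le B)\ge0.9$ for near pairs. Then choose $K$ so that $\Pr(|Z|>B+2)\ge0.9$ for far pairs. Apply Lemma~\ref{lem:round} with $\eta=\delta=0.1$, and answer ``near'' if $|\hat Z|\le B+1$.

(c)$\Rightarrow$(d). By the implications above, $f$ is tame, so $D_f(p\|q)>0$ for $p\ne q$. Thus $\|E(p)-E(q)\|$ is a metric.

(d)$\Rightarrow$(b). The divergence is finite on $\Delta_2$, so $\phi(\pm1)<\infty$. If $\phi(\theta)\asymp|\theta|$, then (b) holds. Otherwise \eqref{eq:limit} transfers the metric axioms to $d$: for positive arguments and every $N$,
\[
d(x,y)\le Cd(y,x),\qquad \sqrt{d(x_0,x_N)}\le C\sum_{j=1}^N\sqrt{d(x_{j-1},x_j)} .
\]
The first inequality gives $\phi(-\theta)\asymp\phi(\theta)$. For $0<a\le b\le\frac12$, divide the interval from $x_0=1+b$ to $x_N=1-b$ into $N=\lceil2b/a\rceil\le3b/a$ equal steps. Each step has $d(x_{j-1},x_j)\le\frac32\phi(2b/N)\le\frac32\phi(a)$. So $\phi(b)\le C(b/a)^2\phi(a)$. Finally, $\phi(\frac12)>0$, since $D_f(\Ber(\frac34)\|\Ber(\frac14))=\frac12\phi(\frac12)+\frac12\phi(-\frac12)$ is positive. Hence $\phi(1)\le C\phi(\frac12)$, and the bound extends to $b\le1$. \qed

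\subsection{VanillaGAN, $\alpha$-GAN and Other Smooth Divergences}
Call $f$ {\em smooth and bounded} if $\phi(\pm1)<\infty$ and $f(t)/(t-1)^2$ has a finite positive limit as $t\to1$. Then $\phi(\theta)\asymp\theta^2$, so Theorem~\ref{thm:const}(b) holds.

This class contains the Jensen-Shannon divergence of VanillaGAN and the Arimoto divergences of $\alpha$-GAN. It contains the Jensen-$f$-divergences that \cite{vag} derives for $(1,\alpha)$-GAN and shifted L$k$GAN, with generators $\frac{\alpha}{\alpha-1}(u^{2-1/\alpha}-u)$, $\alpha>\frac12$, and $u^{k+1}-u$, $k>0$. It also contains asymmetric divergences, such as the Hellinger divergences $\frac1{1-\alpha}(1-\sum_ip_i^\alpha q_i^{1-\alpha})$ of order $\alpha\in(0,1)$. We show that one encoding, which does not involve $f$, approximates each of them arbitrarily well.

\begin{theorem}\label{thm:smooth}
Let $\Pi$ be a Poisson process on $\Omega$ with constant intensity $\lambda$, and let $X_p=\sum_{\omega\in\Pi}\Phi_p(\omega)$. For every smooth and bounded $f$ and every $\varepsilon\in(0,1)$, there are $L,c_*,C>0$, depending only on $f$ and $\varepsilon$, with the following property. Whenever $\lambda D_f(p\|q)\le c_*$, the variable $Y=G_L(X_p-X_q)/\lambda$ satisfies
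\[
|\E Y-D_f(p\|q)|\le\varepsilon D_f(p\|q),\qquad \E Y^2\le CD_f(p\|q)/\lambda .
\]
Consequently, $\sup_nS_f(n,K)<\infty$ for every $K>1$.
\end{theorem}
\pf Since $\int_\Omega\Phi_p=\sum_ip_i=1$, we have $\int_\Omega\Lambda=0$. So $Z=X_p-X_q$ is centered. By \eqref{eq:level} and \eqref{eq:theta}, its variance is
\[
v=\lambda\int_\Omega\Lambda^2=2\lambda\sum_{i:\,p_i\ne q_i}M_i\int_0^{\ell_i}ye^{-y}\,dy\le C_0\lambda D_f(p\|q),
\]
where $C_0$ depends only on $f$. Its characteristic function is $e^{\Psi}$, with $\Psi(t)=\lambda\int_\Omega(e^{\ii t\Lambda}-1-\ii t\Lambda)$. We have $\mathrm{Re}\,\Psi\le0$, $|\Psi|\le vt^2/2$, $|\Psi'|\le v|t|$ and $|\Psi''|\le v$. Therefore
\begin{equation}\label{eq:fourier}
\Big|\E Z^2e^{\ii tZ}-\lambda\int_\Omega\Lambda^2e^{\ii t\Lambda}\Big|=\big|\Psi''(e^\Psi-1)+(\Psi')^2e^\Psi\big|\le\tfrac32t^2v^2 .
\end{equation}
Fix $L$ with $\gamma_L\ge1-\varepsilon/2$. As $x\downarrow0$, the ratios $f(e^x)/x^2$ and $f^\star(e^x)/x^2$ have the same finite limit. Hence $g(x)=G_L(x)/x^2$ extends to a continuous function on $\R$ that vanishes at infinity. Given $\eta>0$, choose a Schwartz function $g_0$ with $\|g-g_0\|_\infty\le\eta$. Integrating \eqref{eq:fourier} against the Fourier transform of $g_0$ gives
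\[
\Big|\E G_L(Z)-\lambda\int_\Omega G_L(\Lambda)\Big|\le2\eta v+C_\eta v^2 ,
\]
where $C_\eta$ depends only on $g_0$. Take $\eta=\varepsilon/(8C_0)$, and then $c_*$ with $C_\eta C_0^2c_*\le\varepsilon/4$. The right side is now at most $\frac\varepsilon2\lambda D_f(p\|q)$, and Lemma~\ref{lem:G}(a) gives the bound on $\E Y$. The second bound follows from $Y^2\le\|G_L\|_\infty Y/\lambda$.

For the last claim, let $K\le2$ and $\varepsilon=(K-1)/10$. By Theorem~\ref{thm:const} and repetition, there are $K_0$ and a constant-size test that separates $D_f\le r$ from $D_f\ge K_0r$ with error $1/10$. Let $\lambda=c_*/(K_0r)$. If $D_f\le K_0r$, then $\E Y^2\le Cr^2$ and $\E Z^2\le C$. Take a constant number of independent copies of $X_p$, and round them by Lemma~\ref{lem:round} with suitable constant parameters. Since $G_L$ is Lipschitz, Chebyshev's inequality shows that the average of the resulting values of $Y$ is within $\varepsilon D_f+\varepsilon r$ of $D_f$ with probability at least $9/10$. Answer ``far'' if the first test does so, if some $\hat Z$ is $\infty$, or if this average exceeds $(1+5\varepsilon)r$. \qed

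\medskip
The assumption on $f$ at $1$ cannot be weakened to $\phi(\theta)\asymp\theta^2$. The following example also shows that the factor $\log^3n$ in Theorem~\ref{thm:main} cannot be replaced by a constant. Its proof compares noise operators on rectangles, in the spirit of \cite{ak}.

\begin{proposition}
The Jensen-$f$-divergence with profile
\[
\phi(\theta)=\theta^2\Big(1+\tfrac1{10}\sin\log\log\frac e{|\theta|}\Big)
\]
has bounded index, but $\sup_nR_f(n,1.1)=\infty$.
\end{proposition}
\pf Let $t=\log(e/|\theta|)\ge1$ and $U(t)=\sin\log t$. For $\theta\neq0$, we have $\phi''=2+\frac1{10}(2U-3U'+U'')\ge1.3$, and $\phi'(0)=0$. So $\phi$ is even and convex, and it is the profile of $\JD_g$ with $g(u)=\phi(u-1)$. Its index is bounded because $\phi(\theta)\asymp\theta^2$.

Map $x\in(\R/2\pi\mathbb Z)^N$ to the distribution with masses $(1\pm\frac12\cos x_i)/(2N)$. The divergence between the images of $x$ and $y$ is $\frac1N\sum_iF(x_i,y_i)$, where
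\[
F(x_i,y_i)=\tfrac12\sum_\pm d\big(1\pm\tfrac12\cos x_i,\ 1\pm\tfrac12\cos y_i\big).
\]
As $a\downarrow0$, we have $\phi(az)/\phi(a)\to z^2$ locally uniformly in $z$, and this ratio is at most $2z^2$. Let $x_1$ be uniform and let $\gamma$ be an independent standard Gaussian. By dominated convergence, $\E F(x_1,x_1+a\gamma)/\phi(a)$ tends to some $c_0>0$.

Fix $T$. Choose sufficiently small scales $a_1>\dots>a_T$ at which $\phi(a)/a^2$ is alternately $1.1$ and $0.9$. For $a\ge a_T$, draw $x$ uniformly and let $y=x+\xi$. Here the $\xi_i$ are independent, each being $N(0,a^2)$ with probability $a_T^2/a^2$ and $0$ otherwise. Let $r=0.95\,c_0a_T^2$. By the law of large numbers, the pair is alternately far and near at $a=a_1,\dots,a_T$, with probability tending to one as $N\to\infty$. Let $\pi(a)$ be the probability that a correct $R$-bit protocol answers ``far''. For large $N$, we get $\sum_j|\pi(a_j)-\pi(a_{j+1})|\ge(T-1)/4$.

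For fixed coins, the inputs with answer ``far'' form at most $2^R$ disjoint rectangles $\mathcal A\times\mathcal B$. The probability of such a rectangle is
\[
\sum_{k\in\mathbb Z^N}\overline{\hat{\mathbf 1}_{\mathcal A}(k)}\,\hat{\mathbf 1}_{\mathcal B}(k)\prod_{i=1}^N\Big(1-a_T^2\,\frac{1-e^{-a^2k_i^2/2}}{a^2}\Big).
\]
Each product lies in $[0,1]$ and is nondecreasing in $a\ge a_T$. By the Cauchy-Schwarz inequality and Parseval's identity, the sum has total variation at most $1$ as a function of $a$. Averaging over the coins gives $2^R\ge(T-1)/4$, and $T$ was arbitrary. \qed

\subsection{L$k$GAN Divergences}
Under its optimal discriminator, the L$k$GAN of \cite{bhatia} minimizes a multiple of
\begin{equation}\label{eq:lk}
\sum_i\frac{|p_i-q_i|^k}{(p_i+q_i)^{k-1}},\qquad k\ge1 ,
\end{equation}
which has profile $2|\theta|^k$. The cases $k=1$ and $k=2$ are multiples of total variation and symmetric $\chi^2$, for which sketches were known \cite{indyk,akmvv}.

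\begin{lemma}
Fix $K>1$. The divergence \eqref{eq:lk} has $S_f(n,K)=O(1)$ for $1\le k\le2$. For $k>2$,
\[
c\,n^{1-2/k}\le R_f(n,K)\le S_f(n,K)+1\le C\,n^{1-2/k}\log^2n .
\]
\end{lemma}
\pf The profile is tame, and $I_f(n)\le\int_1^\infty\min\{n,z^k\}z^{-3}\,dz$. This integral is $O(1)$ for $k<2$ and $O(n^{1-2/k})$ for $k>2$, so \eqref{eq:refined} gives the upper bounds in these cases. The case $k=2$ follows from Theorem~\ref{thm:smooth}. For $k>2$, we have $\kappa_f(n)=\sup_{z\ge1}z^{-2}\min\{n,z^k\}=n^{1-2/k}$, and Theorem~\ref{thm:main} gives the lower bound. \qed

\section{Conclusion}\label{sec:concl}
We wrote every $f$-divergence as the integral of a convex loss of the floored logit of the canonical discriminator. This identity led to a classification of $f$-divergences by sketch size. The size is infinite unless $f$ is tame. In the tame case, it equals $\kappa_f(n)$ up to a factor $O(\log^3n)$. It is constant, for some approximation factor, exactly when the divergence is comparable to a squared Hilbert distance.

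Three questions remain. We have not determined the exact logarithmic factors, nor the best dependence on $K-1$ in Theorems~\ref{thm:main} and~\ref{thm:smooth}. Also, Theorem~\ref{thm:main}(i) concerns inputs of unrestricted precision. At a fixed precision every divergence has a finite sketch, and the optimal size for functions that are not tame is left open.

\end{document}
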